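# Multi-scale Nyström Method: A Short Proof of the Decrease of Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nested Nyström Method (NNM) approximates a large kernel matrix by compressing its samples through several sublayers. Lim, Du, Dai, Jung, Song and Park showed that an additional sublayer never increases its upper error bounds for kernel PCA (KPCA) and rank-$k$ matrix approximation. However, their proof needs a chain of trace lemmas, and it imports the bounds themselves from earlier work. In this paper, we derive the decrease from one line of inequalities for an orthogonal projection. The same line, together with Weyl's inequality, also proves the bounds, in a stronger form that needs no eigengap. Finally, we give small examples that mark the limits of the theorem.

## 1 Introduction

Nyström methods approximate a positive semidefinite (PSD) matrix $K$ from a few of its columns. The *orthogonal Nyström method* (ONM) [2] returns orthonormal approximate eigenvectors, and the *Double Nyström Method* [6] applies ONM twice. The *Nested Nyström Method* (NNM) of Lim et al. [5] applies it along a nested sequence of subsamples. Their main result [5, Thm 1] is that the upper error bounds of NNM decrease, in the non-strict sense, when a sublayer is appended.

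The only earlier proof that we know is the one in [5]. It combines the constrained optimality of ONM (Lem 1, Lem 2 and Cor 1 there), a trace reformulation (Lem 5), and a variational principle (Lem 6). It then estimates fourth powers of singular values by Cauchy–Schwarz (Lem 7 and Lem 8). The bounds are quoted from [6]. A related theorem says that the trace-norm error of ONM is monotone when samples are added [9]. It does not apply here, since the compressed sample subspaces of NNM need not be nested.

We replace this chain by one observation. ONM applied to data $X$ computes the SVD of $\Pi X$, where $\Pi$ is the orthogonal projector onto the sample subspace. If $B$ holds $k$ of the old approximate eigenvectors and $\tilde V_k$ holds the first $k$ new ones, then

$$\|XB\|_F=\|\Pi XB\|_F\le\|\Pi X\tilde V_k\|_F\le\|X\tilde V_k\|_F. \tag{1}$$

At a sublayer, Eqn (1) is the decrease. At the final layer, it leads to the bounds. We assume no result of [5] or [6], and use only the SVD and the Courant–Fischer formula without proof.

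The ingredients are known. The projector form of the Nyström approximation appears in [3], and its rank-$k$ version in [9, 11]. The first inequality in Eqn (1) is Ky Fan's principle [1]. Here it is a summed form of the fact that Nyström eigenvalues dominate Ritz values; see [7, Proposition 3.1], which builds on [8]. The two inequalities correspond to the two stages of the argument in [5], and to the two half-steps of alternating least squares for PCA (see, *e.g.*, [10]). Our passage from trace error to Frobenius error adapts the reverse Eckart–Young argument of [4, Thm 3.4] and [11, Proposition A.8]. The contribution of this paper is to reduce the error analysis of NNM to these facts.

We describe ONM in Section 2 and NNM in Section 3. Section 4 gives the error analysis, and Section 5 gives the examples. All proofs are in the Appendix.

## 2 Orthogonal Nyström Method and Its Implicit Equation

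In this section, we fix the notation and express ONM through a projection. Write the $n\times n$ PSD matrix as $K=Y^\top Y$, where the columns of $Y\in\mathbb R^{d\times n}$ are the mapped data points. No centering is assumed. Tbl 1 lists the other notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $\lambda_1\ge\dots\ge\lambda_n$ | eigenvalues of $K$, with $\lambda_a=0$ for $a>n$ |
| $\gamma_k$ | the eigengap $\lambda_k-\lambda_{k+1}$ |
| $K_k$ | best rank-$k$ approximation of $K$ |
| $U_k$ | first $k$ left singular vectors of $Y$ |
| $\tilde U_r,\ \tilde V_r,\ Q_r$ | first $r$ columns of $\tilde U,\tilde V,Q$ (all of them, if there are fewer) |
| $\tilde\Sigma_k$ | leading $k\times k$ block of $\tilde\Sigma$ |

Given a data matrix $X$ and a sample matrix $W$, ONM accesses only $X^\top W$ and $W^\top W$. Let $W=U_W\Sigma_WV_W^\top$ be a compact SVD. ONM forms

$$G=(X^\top W)V_W\Sigma_W^{-1}=X^\top U_W$$

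and its compact SVD $G=U_G\Sigma_GV_G^\top$, with singular values in decreasing order. The output, denoted $\mathrm{ONM}(X,W)$, consists of the approximate eigenvectors $\tilde V=U_G$, the singular values $\tilde\Sigma=\Sigma_G$, and the implicit principal directions $\tilde U=U_WV_G$.

Let $\Pi=U_WU_W^\top$ be the orthogonal projector onto $\operatorname{range}(W)$. Multiplying the three factors gives the implicit equation

$$\tilde U\tilde\Sigma\tilde V^\top=U_WG^\top=\Pi X. \tag{2}$$

That is, $\mathrm{ONM}(X,W)$ is a compact SVD of $\Pi X$. We assume that every call to ONM returns at least $k$ vectors, as is needed for the rank-$k$ quantities to be defined. Lem 1 is the inequality that we will apply at every layer.

**Lemma 1** *Let $(\tilde U,\tilde\Sigma,\tilde V)=\mathrm{ONM}(X,W)$. If $B^\top B=I_k$ and $\operatorname{range}(XB)\subseteq\operatorname{range}(W)$, then*

$$\|XB\|_F\le\|\tilde\Sigma_k\|_F\le\|X\tilde V_k\|_F.$$

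## 3 Nested Nyström Method

In this section, we recall the method of [5]. Alg 1 states it in implicit form.

**Subsampling part:** Fix index sets $\{1,\dots,n\}\supseteq\mathcal J_0\supseteq\mathcal J_1\supseteq\dots\supseteq\mathcal J_t$ with $|\mathcal J_j|=s_j$, and integers $1\le k\le\ell\le s_t$. The sets may come from any sampling rule. Let $Z_j$ consist of the columns of $I_n$ indexed by $\mathcal J_j$, and let $S_j=YZ_j$.

**Nyström and compression parts:** Each sublayer runs ONM on the next larger subsample, and compresses that subsample with the resulting eigenvectors, of which there are at most $s_t$. The final layer receives the first $\ell$ compressed columns.

**Algorithm 1** NNM with $i$ sublayers, $1\le i\le t$

1. **Initialization:** Set $S'_t=S_t$.
2. **Sublayers:** For $j=t-1,\dots,t-i$, let $\tilde V_{S_j}$ be the eigenvector matrix returned by $\mathrm{ONM}(S_j,S'_{j+1})$, and set $S'_j=S_j\tilde V_{S_j}$.
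3. **Final layer:** Let $S'$ be the first $\ell$ columns of $S'_{t-i}$, and compute $(\tilde U,\tilde\Sigma,\tilde V)=\mathrm{ONM}(Y,S')$. Return $\tilde U_k$ and $\tilde K_k=Y^\top\tilde U_k\tilde U_k^\top Y$.

As in [5, Section 4.2 and Appendix F], using an additional sublayer means passing from $i$ to $i+1$ with the index sets fixed.

## 4 Error Analysis of NNM

We first write the compressed samples in terms of $Y$. We then state the upper error bounds and their decrease.

### 4.1 Representation of Compressed Samples

For $j=t-i$, put $Q^{(i)}=Z_j\tilde V_{S_j}$. Both factors have orthonormal columns, so

$$S'_j=YQ^{(i)},\qquad (Q^{(i)})^\top Q^{(i)}=I. \tag{3}$$

In particular, the final layer receives $S'=YQ^{(i)}_\ell$. For an $n\times k$ matrix $B$ with orthonormal columns, the *sum of eigenvalue errors* of [5] is

$$\epsilon_2(B)=\sum_{a\le k}\lambda_a-\|YB\|_F^2. \tag{4}$$

### 4.2 Upper Error Bounds and Their Decrease

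The errors of KPCA and of matrix approximation are

$$\mathrm{NRE}(\tilde U_k)=\frac{\|Y-\tilde U_k\tilde U_k^\top Y\|_F}{\|Y\|_F},\qquad \mathrm{MRE}(\tilde K_k)=\|K-\tilde K_k\|_F.$$

For the exact decomposition, $\mathrm{NRE}(U_k)^2=\sum_{a>k}\lambda_a/\operatorname{tr}(K)$ and $\mathrm{MRE}(K_k)^2=\sum_{a>k}\lambda_a^2$. In Lem 2, Eqn (6) is the pair of bounds in [5, Lem 4], and Eqn (5) is a stronger form.

**Lemma 2** *Run NNM with $i$ sublayers, and let $B$ consist of any $k$ columns of $Q^{(i)}_\ell$. Then*

$$\begin{aligned}\mathrm{NRE}(\tilde U_k)^2&\le\mathrm{NRE}(U_k)^2+\frac{\epsilon_2(B)}{\operatorname{tr}(K)},\\ \mathrm{MRE}(\tilde K_k)&\le\mathrm{MRE}(K_k)+\epsilon_2(B).\end{aligned} \tag{5}$$

*Consequently, if $\gamma_k>0$, then*

$$\begin{aligned}\mathrm{NRE}(\tilde U_k)&\le\mathrm{NRE}(U_k)+\sqrt{\frac{2\epsilon_2(B)}{\gamma_k}},\\ \mathrm{MRE}(\tilde K_k)&\le\mathrm{MRE}(K_k)+\sqrt{\frac{2\epsilon_2(B)}{\gamma_k}}\,\operatorname{tr}(K).\end{aligned} \tag{6}$$

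The sublayers enter these bounds only through $\epsilon_2(B)$. Proposition 1 states that the first $k$ columns of a new sublayer are at least as good as any $k$ columns of the previous one.

**Proposition 1** *Let $1\le i<t$, and let $B$ consist of any $k$ columns of $Q^{(i)}$. Then $\epsilon_2(Q^{(i+1)}_k)\le\epsilon_2(B)$.*

Lem 2 and Proposition 1 give the main theorem. The argument in [5] considers both the first $k$ columns and the best $k$ columns, and we cover both choices.

**Theorem 1** *Suppose that NNM uses ONM in its sublayers, as in Alg 1, and let $1\le i<t$. Then each upper error bound in Lem 2 for $i+1$ sublayers is at most the corresponding bound for $i$ sublayers. This holds when $B$ is taken to be the first $k$ columns at both depths, and also when the bound is minimized over all choices of $k$ columns at both depths.*

## 5 Examples

In this section, we use two exact computations to show what Thm 1 does and does not assert.

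**The theorem concerns bounds, and it is not strict:** Let $k=\ell=1$, $t=2$, and

$$Y=\begin{pmatrix}1&1&1&1\\0&0&1&-1\end{pmatrix},\qquad \mathcal J_2=\{1\},\quad \mathcal J_1=\{1,2\},\quad \mathcal J_0=\{1,2,3\}.$$

Here $YY^\top=\operatorname{diag}(4,2)$. Up to sign, $S'_1=(\sqrt2,0)^\top$ and $S'_0=(3,1)^\top/\sqrt3$. The second sublayer lowers $\epsilon_2$ from $2$ to $2/3$. However, it raises MRE from $2$ to $11/5$, and $\mathrm{NRE}^2$ from $1/3$ to $11/30$. Thus the actual errors need not decrease. If the third column of $Y$ is replaced by $(0,1)^\top$, then $S'_0=\pm S'_1$, and the bounds at the two depths are equal.

**The first $k$ columns need not be the best:** Let $k=1$, $\ell=2$, $t=1$, and

$$Y=\begin{pmatrix}2&0&0\\0&1&1\\0&0&3\end{pmatrix},\qquad \mathcal J_1=\{1,2\},\quad\mathcal J_0=\{1,2,3\}.$$

The sublayer returns $v_1=(1,0,0)^\top$ and $v_2=(0,1,1)^\top/\sqrt2$, with singular values $2$ and $\sqrt2$. Since $\|Yv_1\|^2=4<13/2=\|Yv_2\|^2$, we have $\epsilon_2(v_2)<\epsilon_2(v_1)$. Hence the auxiliary claim in [5, Appendix F], that the first $k$ columns minimize $\epsilon_2$, fails in general. Our proof does not need that claim, because $B$ is arbitrary in Proposition 1.

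## 6 Conclusion

In this paper, we gave a short proof that an additional sublayer cannot increase the upper error bounds of NNM. Every layer is an SVD of projected data, so one projection inequality serves both the sublayers and the final layer. The proof also removes the eigengap from the bounds.

## A Proof of Lem 1

**Proof 1** We justify the three steps of Eqn (1). The equality holds because $\Pi$ fixes $\operatorname{range}(W)$. The last inequality holds because an orthogonal projection does not increase lengths. By Eqn (2), $\|\Pi X\tilde V_k\|_F=\|\tilde\Sigma_k\|_F$, so it remains to check Ky Fan's inequality $\|\Pi XB\|_F\le\|\tilde\Sigma_k\|_F$.

Let $v_1,v_2,\dots$ be an orthonormal eigenbasis of $(\Pi X)^\top\Pi X$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The weights $w_a=\|B^\top v_a\|^2$ lie in $[0,1]$ and sum to $k$. Therefore

$$\|\Pi XB\|_F^2=\sum_a\mu_aw_a=k\mu_k+\sum_a(\mu_a-\mu_k)w_a\le\sum_{a\le k}\mu_a=\|\tilde\Sigma_k\|_F^2.\qquad\blacksquare$$

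## B Proof of Lem 2

**Proof 2** Write $\epsilon=\epsilon_2(B)$ and

$$R=K-\tilde K_k=Y^\top(I-\tilde U_k\tilde U_k^\top)Y.$$

Then $R$ is PSD, and $\operatorname{tr}(R)=\|Y-\tilde U_k\tilde U_k^\top Y\|_F^2$. Let $\Pi$ project onto $\operatorname{range}(S')$. Since $\Pi\tilde U_k=\tilde U_k$, Eqn (2) gives $\tilde U_k^\top Y=\tilde\Sigma_k\tilde V_k^\top$, and so $\operatorname{tr}(\tilde K_k)=\|\tilde\Sigma_k\|_F^2$. By Eqn (3), $YB$ consists of columns of $S'$. Thus Lem 1 applies to the final layer, and

$$\operatorname{tr}(R)\le\operatorname{tr}(K)-\|YB\|_F^2=\sum_{a>k}\lambda_a+\epsilon. \tag{7}$$

Dividing by $\operatorname{tr}(K)=\|Y\|_F^2$ proves the first line of Eqn (5).

The eigenvalues $\rho_1\ge\dots\ge\rho_n\ge0$ of $R$ satisfy Weyl's inequality $\rho_a\ge\lambda_{a+k}$. This is trivial if $a+k>n$. Otherwise, since $\operatorname{rank}(\tilde K_k)\le k$, the span of the first $a+k$ eigenvectors of $K$ meets $\ker\tilde K_k$ in dimension at least $a$. On that intersection $x^\top Rx=x^\top Kx\ge\lambda_{a+k}\|x\|^2$. The inequality now follows from the Courant–Fischer formula

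$$\rho_a=\max_{\dim L=a}\ \min_{x\in L,\ \|x\|=1}x^\top Rx.$$

The numbers $\delta_a=\rho_a-\lambda_{a+k}$ are therefore nonnegative, and their sum is at most $\epsilon$ by Eqn (7). The triangle inequality gives the second line of Eqn (5):

$$\|R\|_F=\Big(\sum_a(\lambda_{a+k}+\delta_a)^2\Big)^{1/2}\le\Big(\sum_{a>k}\lambda_a^2\Big)^{1/2}+\sum_a\delta_a\le\mathrm{MRE}(K_k)+\epsilon.$$

Finally, put $\eta=\epsilon/\operatorname{tr}(K)$. We have $0\le\eta\le1$, because $\epsilon\ge\sum_a\delta_a\ge0$ and $\epsilon\le\operatorname{tr}(K)$ by Eqn (4). By Eqn (5), NRE exceeds $\mathrm{NRE}(U_k)$ by at most $\sqrt\eta$, and MRE exceeds $\mathrm{MRE}(K_k)$ by at most $\eta\operatorname{tr}(K)$. If $\gamma_k>0$, then $\gamma_k\le\operatorname{tr}(K)$ gives $\eta\le\sqrt\eta\le\sqrt{2\epsilon/\gamma_k}$, which proves Eqn (6). $\blacksquare$

## C Proof of Proposition 1

**Proof 3** Let $j=t-i$. The rows of $B$ vanish outside $\mathcal J_j\subseteq\mathcal J_{j-1}$, so $B=Z_{j-1}\hat B$ with $\hat B^\top\hat B=I_k$. By Eqn (3), $S_{j-1}\hat B=YB$ consists of columns of $S'_j$. Lem 1, applied to $\mathrm{ONM}(S_{j-1},S'_j)$, gives

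$$\|YB\|_F=\|S_{j-1}\hat B\|_F\le\|S_{j-1}(\tilde V_{S_{j-1}})_k\|_F=\|YQ^{(i+1)}_k\|_F.$$

By Eqn (4), this is the claim. $\blacksquare$

## D Proof of Thm 1

**Proof 4** For fixed $K$ and $k$, each bound in Lem 2 is an increasing function of $\epsilon_2(B)$. By Proposition 1, the bound for $i+1$ sublayers at the choice $Q^{(i+1)}_k$ is at most the bound for $i$ sublayers at every choice $B$. Taking $B=Q^{(i)}_k$ proves the first assertion. Taking a minimizing $B$ proves the second, since minimizing at depth $i+1$ can only lower the new bound further. $\blacksquare$
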